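# Continuous Selection of Fuzzy Clusters in Conformational Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Weber and Galliat describe the conformations of a molecule by $s$ membership functions that form a basis of the Perron eigenspace of a transition matrix $T$. This basis is in general ambiguous. A spectral gap, or a small value of their indicator for uniqueness, is taken as evidence that the ambiguity is harmless. We ask when the basis can be chosen as a continuous function of $T$, for finite irreducible reversible $T$ and $s\ge3$.

Let $\gamma=(1-\lambda_{s+1})/(1-\lambda_s)$. For three clusters, a continuous choice on $\{\gamma>g\}$ exists for every matrix size if and only if $g\ge4$. For every $s\ge3$ the corresponding threshold lies between $4$ and $4+\sqrt{10}$. For the indicator, minimized over the choice of vertices, the threshold is of order $1/s$. The two criteria cannot be merged: however large $g$ is, for large enough matrices no continuous choice on $\{\gamma>g\}$ returns the unique indecomposable solution wherever that solution exists.

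**Keywords.** conformational dynamics, fuzzy sets, Perron eigenspace, spectral gap, continuous selection, vector bundles.

## 1 Introduction

Perron Cluster analysis finds metastable conformations from the dominant eigenvectors of a transition matrix $T$ [4]. Weber and Galliat [16] replaced its crisp clusters by membership functions. They proved that the indecomposable solution is unique exactly when the eigenvector data span a simplex, and they introduced an indicator $|\theta|$ for the deviation from this case. When the indicator is positive, a choice has to be made. Later methods make it by optimizing an objective function [5, 15].

In practice $T$ is estimated from simulations and varies with temperature, lag time and force field. One would like the clusters not to jump while $T$ moves. The present paper asks how large the gap must be, or how small the indicator, for *any* method to achieve this. We give the exact answer for the gap when $s=3$, bounds independent of $s$ in general, and the order of magnitude for the indicator.

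We know of no earlier treatment of this question. Approximate cluster structure of a single matrix is studied in [8, 10, 11], and the topology of its set of admissible simplices in [14]. Topological obstructions to continuity are known in factor analysis [6] and for Wannier functions [1, 3], and our negative results are of that kind. The positive result for the gap rests on a different fact: every sufficiently large gap ratio can be increased further by a continuous deformation of the chain. The characterization of critical points by maps into spheres is a discrete counterpart of the work of El Soufi and Ilias [7]. Products of eigenfunctions were used as test functions in [12].

Section 2 defines cluster rules. Section 3 states the theorem on the gap and proves its negative half, and sections 4 and 5 prove its positive half. Section 6 treats the indicator, and section 7 contains examples.

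## 2 Cluster rules

**Transition matrices.** Let $m>s\ge3$, and let $T$ be an irreducible reversible stochastic matrix on $m$ boxes. Its stationary distribution is $\pi$ and its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$. Put
$$\mu_k=1-\lambda_k,\qquad \gamma(T)=\mu_{s+1}/\mu_s .$$
Let $\mathcal M$ be the set of these matrices with $\gamma(T)>1$. On $\mathcal M$ the *Perron eigenspace* $I_T$, spanned by the first $s$ eigenvectors, depends continuously on $T$.

**Complete systems.** A *signed system* is a basis $\chi_1,\dots,\chi_s$ of $I_T$ with $\sum_j\chi_j=\mathbf 1$. It is a *complete system* [16] if all $\chi_j$ are nonnegative. The correction
$$\chi_j\mapsto\frac{\chi_j+\delta_j\mathbf 1}{1+\sum_i\delta_i},\qquad \delta_j=\max\{0,-\min_x\chi_j(x)\},\tag{1}$$
turns signed systems into complete ones. It is continuous, commutes with reordering and fixes complete systems.

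**Definition 2.1 (Cluster rule)** *A cluster rule on $X\subset\mathcal M$ is a continuous map that assigns to each $T\in X$ an unordered complete system of $I_T$.*

The clusters need not carry labels, so a rule may permute them along a closed path.

**The indicator.** Let $R=(x_1,\dots,x_s)$ be boxes. If there are $\chi^R_j\in I_T$ with $\chi^R_j(x_i)=\delta_{ij}$, they form a signed system, and we put $\theta_R=-\min_{j,x}\chi_j^R(x)$. Otherwise $\theta_R=\infty$. Define
$$\vartheta(T)=\min_R\theta_R .$$
The inner simplex algorithm of [16] selects one $R$, so its indicator satisfies $|\theta|\ge\vartheta$. By Theorems 4.2 and 4.4 of [16], a unique indecomposable solution exists exactly when $\vartheta=0$. It then equals $\chi^R$ for any $R$ with $\theta_R=0$.

**The obstruction.** Let $\mathcal H$ be the tautological line bundle over $\mathbb CP^1=S^2$, regarded as a real plane bundle.

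**Lemma 2.2** *Let $p\mapsto T_p$ be a continuous map $\mathbb CP^1\to X$ such that the bundle $(I_{T_p})_p$ is the sum of $\mathcal H$ and a trivial bundle. Then there is no cluster rule on $X$.*

**Proof:** Ordered bases form a covering of unordered ones, and $S^2$ is simply connected. A rule could therefore be ordered continuously along the family, and it would trivialize the bundle. But the second Stiefel–Whitney class of this bundle is $w_2(\mathcal H)\ne0$ [13]. $\square$

**Adding clusters and boxes.** Two operations enlarge an example.

- *Padding.* Given $T$ with three clusters, put $T'=(1-\epsilon)(T\oplus I_{s-3})+\epsilon\mathbf 1\pi'^{\,t}$, where $\pi'=(\pi,1,\dots,1)/(s-2)$. This matrix is positive and reversible. With $s$ clusters it has $I_{T'}=I_T\oplus\mathbb R^{s-3}$, and $\gamma(T')\to\gamma(T)$ as $\epsilon\to0$, uniformly on compact families.
- *Splitting.* Replace a box by two copies with equal rows, each entered with half the former probability. This adds an eigenvalue $0$ and repeats one coordinate of each eigenvector. If $\lambda_{s+1}\ge0$, it changes neither $\gamma$ nor $\vartheta$.

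## 3 The gap ratio

Put $g_3=4$. For $s\ge4$ let $g_s$ be the larger root of
$$\frac{s}{s-1}\,g^2-8g+6=0 .$$
Thus $g_4\approx5.12$, $g_5\approx5.53$, and $g_s<4+\sqrt{10}<7.17$ for all $s$.

**Theorem 3.1** *Let $s\ge3$.*

*(i) For every $m>s$ there is a cluster rule on $\{\gamma>g_s\}$ that commutes with relabelling the boxes. If $T$ tends to a block diagonal matrix with $s$ irreducible blocks while $\pi$ stays bounded away from zero, its values tend to the characteristic functions of the blocks.*

*(ii) For every $g<4$ and all sufficiently large $m$ there is no cluster rule on $\{\gamma>g\}$.*

Weber and Galliat remark that fitting an outer simplex leads to non-convex problems. Part (ii) shows that no continuous objective function has a unique optimum throughout, even if it uses the labels of the boxes to break ties.

**Corollary 3.2** *Let $g<4$ and let $m$ be sufficiently large. Let $F(T,\chi)$ be continuous on the set of $T\in\mathcal M$ and nonnegative $\chi_1,\dots,\chi_s\in I_T$ with sum $\mathbf 1$. Then for some $T$ with $\gamma(T)>g$, the minimizers of $F(T,\cdot)$ do not consist of a single complete system up to order.*

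**Proof of 3.1(ii):** We construct a discretized free rotor that depends on a point of $\mathbb CP^1$. By padding and splitting it suffices to treat $s=3$ and one value of $m$.

Take $k,M\ge2$, $n=2k+1$ and $\omega=e^{2\pi i/n}$. The $m=nM$ boxes are the pairs $(j,l)\in\mathbb Z_n\times\{1,\dots,M\}$. No two of the forms $p_1+lp_2$ vanish together on the unit sphere of $\mathbb C^2$. Hence there is $\delta>0$ such that, for each unit vector $p$, at most one of them has modulus below $\delta$. Put
$$z_p(j,l)=\omega^j\,\frac{p_1+lp_2}{\max\{\delta,|p_1+lp_2|\}},\qquad z_p=\rho e^{i\phi}.$$
Let $K(t)=\sum_{|r|\le k}K_re^{irt}$ be the multiple of $(1+\cos t)^k$ with $K_0=1$. Then $K_r=\binom{2k}{k+r}/\binom{2k}{k}$. Define
$$T_p(x,x')=\frac1m\Big[1+\rho(x)\rho(x')\big(K(\phi(x)-\phi(x'))-1\big)\Big].$$
This matrix is symmetric, nonnegative and continuous in $p$. It depends only on the line $\mathbb Cp$.

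Summation over $j$ shows that $\mathbf 1$ and the functions $\rho e^{ir\phi}$, $0<|r|\le k$, are mutually orthogonal. So $T_p$ is stochastic, and its eigenvalues are $1$, the numbers $\bar\rho K_r$ for $0<|r|\le k$, and $0$. Here $\bar\rho=\frac1m\sum_x\rho(x)^2\in[1-1/M,1]$. In particular $T_p$ is irreducible. Uniformly in $p$,
$$\gamma(T_p)=\frac{1-\bar\rho K_2}{1-\bar\rho K_1}\longrightarrow\frac{4k+2}{k+2}\qquad(M\to\infty).$$
This exceeds $g$ for large $k$ and $M$. Finally,
$$I_{T_p}=\mathbb R\mathbf 1\oplus\{\operatorname{Re}(\zeta z_p):\zeta\in\mathbb C\},$$
and $\zeta p\mapsto\operatorname{Re}(\zeta z_p)$ identifies $\mathcal H$ with the second summand. Lemma 2.2 applies. $\square$

**Proof of 3.2:** The feasible sets are compact and have a closed graph. A feasible point for $T$ is a limit of feasible points for nearby $T'$: project orthogonally onto $I_{T'}$ and apply (1). Hence limits of minimizers are minimizers. If these were always a single complete system up to order, they would define a cluster rule. $\square$

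## 4 Widening the gap

**Networks.** A *network* $N$ consists of a positive probability vector $\pi$ and conductances $c_e\ge0$ on the pairs $e=\{x,x'\}$. The *edges*, meaning the pairs with $c_e>0$, must form a connected graph. For scalar or vector valued $f$ put
$$Lf(x)=\frac1{\pi_x}\sum_{x'}c_{xx'}\big(f(x)-f(x')\big),\qquad \mathcal E(f)=\sum_ec_e|df|^2,$$
where $df$ is the difference of $f$ along $e$. Norms and inner products are weighted by $\pi$. The eigenvalues of $L$ are $0=\mu_1<\mu_2\le\dots$, and $\gamma(N)$ and $I_N$ are defined as before. A transition matrix gives the network $c_{xx'}=\pi_xT_{xx'}$, for which $L=I-T$.

**Maps into spheres.** The following lemma is the source of the constants $g_s$.

**Lemma 4.1** *Let $\gamma>4$, and suppose that $L$ has no eigenvalue in $(1,\gamma)$. Let $u$ take values in the unit sphere of $\mathbb R^n$, with $Lu=u$ and $|du|^2\le4/\gamma$ on every edge. Then $n\ge3$ and*
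$$\frac{n+1}{n}\gamma^2-8\gamma+6\le0 .$$

**Proof:** Put $a_{xx'}=\frac12|du|^2=1-u(x)\cdot u(x')$, so that $a\le2/\gamma$ on edges. Multiplying $Lu(x)=u(x)$ by $u(x)$ gives
$$\pi_x=\sum_{x'}c_{xx'}a_{xx'},\qquad\text{hence}\qquad \kappa:=2\sum_ec_ea_e^2\in(0,2/\gamma].\tag{2}$$

*The quadratic inequality.* Let $h=uu^t$, and use the Frobenius norm. Then
$$Lh=2h-D,\qquad D(x)=\pi_x^{-1}\sum_{x'}c_{xx'}\,du\,du^t .$$
Each $D(x)$ is positive semidefinite with trace $2$. So $\|D\|^2\le4$, and also $\langle D,h\rangle=\kappa$. Therefore
$$\langle(L-1)h,(L-\gamma)h\rangle=2-\gamma+(\gamma-3)\kappa+\|D\|^2\le8-\gamma-6/\gamma .$$
In the spectral expansion of the left side, every term is nonnegative. The mean $\bar h$ has trace $1$, so the eigenvalue $0$ contributes $\gamma|\bar h|^2\ge\gamma/n$. The inequality follows.

*The case $n\le2$.* Regard $u$ as complex valued. Let $z=u^2$, and let $f$ be the projection of $z$ onto the eigenspaces with eigenvalue at most $1$. Since $|dz|^2=8a-4a^2$, we have $4\|z\|^2-\mathcal E(z)=2\kappa$. The form $4\|\cdot\|^2-\mathcal E$ is nonpositive on $z-f$, so
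$$J:=4\|f\|^2-\mathcal E(f)=\langle(4-L)z,f\rangle\ge2\kappa .\tag{3}$$
From $(du)^2=-2a\,u(x)u(x')$ and (2) we obtain
$$\pi_x(4-L)z(x)=2u(x)\sum_{x'}c_{xx'}a_{xx'}\big(u(x)-u(x')\big).$$
Hence $J=2\sum_ec_ea_e\,du\,d(u\bar f)$, and the Cauchy–Schwarz inequality gives
$$J^2\le4\kappa\sum_ec_ea_e|d(u\bar f)|^2 .\tag{4}$$

On an edge $\{x,x'\}$ let $S=\frac12(f(x)+f(x'))$ and
$$W=4a|S|^2+(1+a)|df|^2=2a\big(|f(x)|^2+|f(x')|^2\big)+|df|^2 .$$
The product rule gives $|d(u\bar f)|\le\sqrt{2a}\,|S|+\sqrt{1-a/2}\,|df|$. Thus
$$a\,|d(u\bar f)|^2\le a\Big(\frac12+\frac{1-a/2}{1+a}\Big)W=\frac{3a}{2(1+a)}W\le\frac{3}{\gamma+2}W .$$
By (2) and $\mathcal E(f)\le\|f\|^2$, we have $\sum_ec_eW_e=2\|f\|^2+\mathcal E(f)\le J$. So (4) yields $J\le12\kappa/(\gamma+2)<2\kappa$, contradicting (3). $\square$

**Absence of critical points.** Let $\gamma(N)>1$. An *eigenpair* $(y,w)$ consists of maps $y$ into $\mathbb R^{s-1}$ and $w$ into $\mathbb R^m$ with
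$$Ly=\mu_sy,\qquad Lw=\mu_{s+1}w,\qquad\|y\|=\|w\|=1 .$$
Define
$$\Delta(y,w)=\max_x\big(|y(x)|^2-|w(x)|^2\big)+\sum_ec_e\left|\frac{|dw|^2}{\mu_{s+1}}-\frac{|dy|^2}{\mu_s}\right|.$$
Both terms are nonnegative. We need a lower bound that remains valid when weights or conductances degenerate.

**Lemma 4.2** *Fix $m$, $s$ and $g_s<g'<g''$. Then $\Delta$ is bounded away from zero over all eigenpairs of all networks with $\gamma(N)\in[g',g'']$.*

**Proof:** Suppose that $\Delta\to0$ along a sequence whose gap ratios $\gamma_k$ tend to $\gamma\in[g',g'']$. We pass to subsequences freely and omit the index $k$ elsewhere.

*Step 1: Scaling.* Scale $c$ so that $\mu_s=1$. Fix a box $x_0$ with $\pi_{x_0}|y(x_0)|^2\ge1/m$, and let $t=|y(x_0)|\ge m^{-1/2}$. Divide $y,w$ by $t$ and multiply $\pi,c$ by $t^2$. This preserves $L$ and the norms and energies of $y,w$. Now $|y(x_0)|=1$ and $\pi_{x_0}\ge1/m$. Since $|y|^2-|w|^2$ has mean zero, $\Delta\to0$ implies
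$$|y|^2\le|w|^2+o(1),\qquad\sum_x\pi_x\big||y|^2-|w|^2\big|\to0,\qquad\sum_ec_e\big||dw|^2-\gamma_k|dy|^2\big|\to0 .\tag{5}$$
In particular $|w(x_0)|\to1$.

*Step 2: An almost constant function.* Put $\psi=\gamma_k|y|^2-|w|^2$. Then
$$\pi_xL\psi(x)=2\gamma_k\pi_x\big(|y(x)|^2-|w(x)|^2\big)+\sum_{x'}c_{xx'}\big(|dw|^2-\gamma_k|dy|^2\big)\to0 .$$
Sum this over a superlevel set of $\psi$. The result is the sum of $c_e|d\psi|$ over the edges leaving that set. Hence $c_e|d\psi|\to0$ for every $e$.

*Step 3: The limit network.* We may assume that all $c_e$ and $\pi_x$ converge in $[0,\infty]$. Let $\Omega_0$ be the set of boxes connected to $x_0$ by pairs with $\lim c_e>0$. Call a sequence $f$ *tame* if $\|f\|^2+\mathcal E(f)$ is bounded. A tame sequence is bounded on $\Omega_0$, and its limits there are constant along pairs with $c_e\to\infty$.

Let $y\to u$ and $w\to v$ on $\Omega_0$. By Step 2 and (5),
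$$\gamma-1=\gamma|u|^2-|v|^2\le(\gamma-1)|u|^2 .\tag{6}$$
Thus $|u|\ge1$, and so the weights are bounded on $\Omega_0$. Where $\lim\pi_x>0$, (5) gives $|u|=|v|$, hence $|u|=1$.

Identify boxes of $\Omega_0$ joined by pairs with $c_e\to\infty$, and add the limiting weights and conductances. This gives a connected network $N_*$, in which some weights may be zero. Let $\varphi$ be a function on $N_*$, extended by zero outside $\Omega_0$. If $f$ is tame and tends to $f_*$ on $\Omega_0$, then
$$\mathcal E(\varphi,f)\to\mathcal E_*(\varphi,f_*),\qquad\langle\varphi,f\rangle\to\langle\varphi,f_*\rangle_* .\tag{7}$$
Indeed, $d\varphi=0$ where $c_e\to\infty$, and $c_e|df|\le\sqrt{c_e\mathcal E(f)}\to0$ where $c_e\to0$.

By (7), $\mathcal E_*(\cdot,u)=\langle\cdot,u\rangle_*$. At a state of weight zero, $u$ is therefore a weighted mean of its neighbours. The maximum principle gives $|u|\le1$ everywhere, so $|u|=|v|=1$ by (6). By strict convexity, $u$ agrees at a state of weight zero with its values at all neighbours. By (5), $\gamma|du|^2=|dv|^2\le4$ on every edge of $N_*$.

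*Step 4: The gap survives.* Suppose that $\mathcal E_*(\varphi,\cdot)=\lambda\langle\varphi,\cdot\rangle_*$ with $1<\lambda<\gamma$ and $\|\varphi\|_*>0$. The sequence $f=\operatorname{sign}(L-\lambda)\varphi$ has the same norm and energy as $\varphi$, so it is tame. By (7),
$$\min\{\lambda-1,\gamma_k-\lambda\}\,\|\varphi\|^2\le\langle\varphi,|L-\lambda|\varphi\rangle=\mathcal E(\varphi,f)-\lambda\langle\varphi,f\rangle\to0 .$$
This is impossible.

*Step 5: Removing states of weight zero.* Eliminate these states one at a time by minimizing the energy over the value at the state (the star–mesh transformation). This preserves the eigenvalue problem. It creates edges only between states with the same value of $u$. After normalizing the total weight, we have a network satisfying the hypotheses of Lemma 4.1 with $n=s-1$. That contradicts $\gamma>g_s$. $\square$

**The deformation.** Let $\mathcal N$ be the set of networks on $m$ boxes with $\gamma>g_s$.

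**Proposition 4.3** *For every $\Gamma>g_s$ there is a homotopy $N\mapsto N_t$, $0\le t\le1$, of $\mathcal N$ into itself with $N_0=N$ and $\gamma(N_1)\ge\Gamma$. It fixes the networks with $\gamma\ge\Gamma$ and commutes with relabelling. Its derivative in $t$ is continuous in $(N,t)$.*

**Proof:** A *direction* consists of a probability vector $\nu$ and numbers $\beta_e\in[-1,1]$. It prescribes the velocity
$$\dot\pi=\nu-\pi,\qquad\dot c_e=\beta_ec_e .\tag{8}$$
Among the eigenvalues equal to it, $\mu_s$ is the last. Among those equal to it, $\mu_{s+1}$ is the first. First order perturbation theory [9, Ch. II] therefore gives the right derivative of $\log\gamma$ as
$$\Phi(N;\nu,\beta)=\min_{(y,w)}\left[\sum_x\nu_x\big(|y|^2-|w|^2\big)+\sum_e\beta_ec_e\Big(\frac{|dw|^2}{\mu_{s+1}}-\frac{|dy|^2}{\mu_s}\Big)\right],$$
where the minimum is over eigenpairs.

The bracket is linear in $(\nu,\beta)$. It is also linear in the pair $(\sum_iy_iy_i^t,\sum_iw_iw_i^t)$, formed from the components of $y$ and $w$. This pair ranges over a compact convex set, because $\mu_s$ has multiplicity at most $s-1$. The minimax theorem gives
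$$\max_{\nu,\beta}\Phi=\min_{(y,w)}\Delta .$$
By Lemma 4.2, this exceeds $\eta(\gamma(N))$ for some positive continuous function $\eta$ on $(g_s,\infty)$.

The function $\Phi$ is concave in the direction. It is lower semicontinuous in $N$, since limits of eigenpairs are eigenpairs. So a direction with $\Phi>\eta(\gamma)$ at one network retains this property nearby. Glue such directions by a locally Lipschitz partition of unity, and average over all relabellings. We obtain an equivariant, locally Lipschitz field of directions with $\Phi>\eta(\gamma)$ throughout $\mathcal N$.

Along the resulting flow (8), $\gamma$ increases, and
$$\pi(t)\ge e^{-t}\pi(0),\qquad e^{-t}c(0)\le c(t)\le e^tc(0).$$
Hence the flow stays in $\mathcal N$ for all $t\ge0$. Since $\eta$ is positive and continuous, $\gamma$ increases strictly to infinity. The first time $\tau(N)\ge0$ at which $\gamma\ge\Gamma$ is thus finite and continuous in $N$. Let $N_t$ be the position at time $t\tau(N)$. $\square$

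## 5 Construction of the rule

**Very large gaps.** It remains to construct a rule for $\gamma\ge\Gamma$, where $\Gamma$ may depend on $m$ and $s$. We recover an orthogonal basis from the local maxima of a cubic form, as in tensor decomposition [2].

**Lemma 5.1** *There is $\Gamma=\Gamma(m,s)$ such that the networks with $\gamma\ge\Gamma$ admit a continuous choice of an unordered signed system that commutes with relabelling. It has the limiting property stated in Theorem 3.1(i).*

**Proof:** In this proof we use the Euclidean inner product. Let $H=\operatorname{diag}(\sqrt\pi)\,L\operatorname{diag}(\sqrt\pi)^{-1}$, and let $\Pi$ be the orthogonal projection onto $\sqrt\pi\,I_N$. The matrix $e^{-tH}$ has nonnegative entries. For $t=(\mu_s\mu_{s+1})^{-1/2}$ it satisfies $\|e^{-tH}-\Pi\|\le\gamma^{-1/2}$.

Let $\mathcal P$ be the compact set of entrywise nonnegative orthogonal projections of rank $s$. By compactness of the Grassmannian, $\Pi$ lies in any prescribed neighbourhood of $\mathcal P$ once $\gamma$ is large enough.

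Apply the Perron–Frobenius theorem to the irreducible blocks of an element of $\mathcal P$. It shows that the range has an orthonormal basis $\xi_1,\dots,\xi_s$ of nonnegative vectors with disjoint supports. In the corresponding coordinates $t_j$, the cubic form $C(f)=\sum_xf(x)^3$ equals $\sum_j\alpha_jt_j^3$ with all $\alpha_j>0$.

At a critical point of $C$ on the unit sphere of the range, $\alpha_jt_j^2=\sigma t_j$ with $\sigma=C(f)\ne0$. If $r$ coordinates are nonzero, the Hessian has the eigenvalue $3\sigma$ with multiplicity $r-1$, and $-3\sigma$ with multiplicity $s-r$. So all critical points are nondegenerate, and the local maxima with positive value are exactly the $\xi_j$.

By the implicit function theorem, the following therefore holds for all $\Pi$ near $\mathcal P$. On the unit sphere of the range of $\Pi$, the form $C$ has exactly $s$ local maxima $f_1,\dots,f_s$ with positive value. They are linearly independent, and as a set they depend continuously on $\Pi$.

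These maxima satisfy $\Pi(f_j^2)=C(f_j)f_j$. Consequently the probability vectors $\rho_j$ proportional to $f_j^2\sqrt\pi$ define linearly independent functionals on $I_N$. Let $\chi_1,\dots,\chi_s$ be the dual basis. Since $\rho_j(\mathbf 1)=1$, it is a signed system.

In the uncoupled limit of Theorem 3.1(i), $\Pi$ tends to the element of $\mathcal P$ whose $\xi_j$ are supported on the blocks. Each $\rho_j$ concentrates on one block, and so the $\chi_j$ tend to the characteristic functions. $\square$

**Proof of 3.1(i):** Take $\Gamma>g_s$ as in Lemma 5.1 and the homotopy of Proposition 4.3. Let $P_t$ be the Euclidean orthogonal projection onto $I_{N_t}$. Following Kato [9, Ch. II], solve
$$\dot U_t=(\dot P_tP_t-P_t\dot P_t)U_t,\qquad U_0=I .$$
Then $U_t$ is orthogonal and maps $I_N$ onto $I_{N_t}$. It fixes $\mathbf 1$, because $P_t\mathbf 1=\mathbf 1$ for all $t$. It depends continuously and equivariantly on $N$, and it is the identity if $\gamma(N)\ge\Gamma$.

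Apply $U_1^{-1}$ to the signed system that Lemma 5.1 assigns to $N_1$, and then apply (1). This is the required rule. $\square$

## 6 The indicator for uniqueness

**The size of the indicator.** In contrast to the gap ratio, the indicator must be compared with a threshold that depends on the number of clusters.

**Theorem 6.1** *Let $s\ge3$.*

*(i) For every $m>s$ there is a cluster rule on $\{\vartheta<1/(8(s-1))\}$ that returns the unique indecomposable solution whenever $\vartheta=0$.*

*(ii) For $m\ge2s$ there is no cluster rule on $\{\vartheta\le4/s\}$.*

**Proof:** (i). Call $R$ *admissible* if $\theta_R<1/(8(s-1))$, and put $\delta=(s-1)\max\theta_R<1/8$, with the maximum over admissible $R$. For admissible $R,R'$ write $\chi^R=\chi^{R'}B$, so that $B_{ij}=\chi_j^R(x_i')$. In $B$ and in $B^{-1}$, every row has sum $1$, and its negative entries have total modulus at most $\delta$.

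If $b_j$ is the largest entry in column $j$ of $B$, then
$$1=(B^{-1}B)_{jj}\le(1+\delta)\max\{b_j,0\}+\delta^2 .$$
So $b_j\ge1-\delta$. No row contains two such entries. Hence there is a unique permutation matrix $P$ with $\|B-P\|\le4\delta<1/2$ in the maximum row sum norm.

These permutations compose consistently. For three admissible tuples, the product of two of them differs from the third by at most $4\delta(1+2\delta)+8\delta<2$, so it equals the third. We may therefore order all admissible sets of boxes so that always $\|B-I\|<1/2$. This ordering is unique up to a common permutation. Every convex combination of the $\chi^R$ is then a signed system.

For $\vartheta>0$ use weights proportional to $\max\{0,\theta_R^{-1}-8(s-1)\}$. For $\vartheta=0$ use the unique solution. Then apply (1).

Each $\theta_R$ is continuous with values in $[0,\infty]$, since bounded sequences of systems $\chi^R$ have limits of the same kind. The matching permutations are locally constant. As we approach a matrix with $\vartheta=0$, the weights concentrate on those $R$ for which $\theta_R=0$ in the limit. So the rule is continuous.

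(ii). By splitting we may take $m=2s$, with boxes $(j,l)\in\mathbb Z_s\times\{1,2\}$. Let $\omega=e^{2\pi i/s}$, and for a unit vector $p\in\mathbb C^2$ put
$$z_p(j,l)=\omega^jp_l/\max\{|p_1|,|p_2|\}.$$
Let $V_0$ be the space of real functions of $j$ alone that are orthogonal to $\omega^j$. Put $V_p=V_0\oplus\{\operatorname{Re}(\zeta z_p):\zeta\in\mathbb C\}$, with orthogonal projection $\Pi_p$. For small $\epsilon>0$, the matrices
$$T_p=(1-\epsilon)\mathbf 1\mathbf 1^t/m+\epsilon\Pi_p$$
are positive, symmetric and stochastic, with $I_{T_p}=V_p$. This family has the bundle required in Lemma 2.2.

Choose $l$ with $|p_l|$ maximal, and let $R$ consist of the boxes $(j,l)$. For the other index $l'$ put $\zeta=p_{l'}/p_l$. Then
$$\chi^R_k(j,l')=\delta_{jk}+\tfrac2s\operatorname{Re}\big((\zeta-1)\omega^{j-k}\big)\ge-4/s .$$
So $\vartheta(T_p)\le4/s$ for every $p$. $\square$

**Incompatibility of the two criteria.** One might hope for a rule that exists for large gaps and also returns the unique solution whenever there is one.

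**Theorem 6.2** *Let $s\ge3$ and $g>1$. For all sufficiently large $m$, no cluster rule on $\{\gamma>g\}$ returns the unique indecomposable solution at every matrix of this set with $\vartheta=0$.*

**Proof:** First let $s=3$ and $\omega=e^{2\pi i/3}$. Choose $r>g$, and then $n$ with $\Lambda:=\frac14(r/(r-1))^n>2$. Take boxes $a_i$ of weight $1$ and $b_{j,l}$ of weight $\epsilon^l$, where $i,j\in\mathbb Z_3$ and $1\le l\le n$. For $|\zeta|\le1$ use the conductances

- $1/3$ between any two of the $a_i$,
- $\frac{r\epsilon}{3}\big(1+\frac12\operatorname{Re}(\zeta\omega^{j-i})\big)$ between $b_{j,1}$ and $a_i$,
- $r\epsilon^l$ between $b_{j,l}$ and $b_{j,l-1}$ for $l\ge2$.

After normalization and scaling of time, this is a continuous family of transition matrices $T_\zeta$ with positive eigenvalues.

As $\epsilon\to0$, $L$ converges uniformly in $\zeta$ to a block triangular matrix with eigenvalues $0,1,1,r,\dots,r$. The limit has the eigenvector
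$$z(a_i)=\omega^i,\qquad z(b_{j,l})=\tfrac14\big(r/(r-1)\big)^l\zeta\omega^j$$
for the eigenvalue $1$. For small $\epsilon$ we therefore have $\gamma(T_\zeta)>g$, and $I_{T_\zeta}$ is uniformly close to the span of $\mathbf 1,\operatorname{Re}z,\operatorname{Im}z$. In particular, evaluation at $a_0,a_1,a_2$ is an isomorphism on $I_{T_\zeta}$.

Let $|\zeta|=1$. The triangle with vertices $z(b_{j,n})=\Lambda\zeta\omega^j$ has inradius $\Lambda/2>1$, and it contains all other values of $z$ in its interior. Hence $\vartheta(T_\zeta)=0$ for small $\epsilon$. The matrix $A(\zeta)=(\chi_j(a_i))$ of the unique solution is uniformly close to
$$\tfrac13\Big(1+\tfrac2\Lambda\operatorname{Re}(\bar\zeta\omega^{i-j})\Big)_{i,j}.$$
The latter fixes $\mathbf 1$ and acts on the orthogonal plane as $\Lambda^{-1}$ times a rotation. This rotation makes one full turn as $\zeta$ traverses the circle. So the loop $A(\zeta)$ is not contractible in $GL(3,\mathbb R)$. For $s>3$, padding gives the loop $A(\zeta)\oplus I_{s-3}$, which is not contractible in $GL(s,\mathbb R)$.

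A rule could be ordered continuously over the disc $|\zeta|\le1$. If it returned the unique solution on the boundary, evaluation at the $a_i$ and the padding boxes would contract this loop, up to a fixed permutation of columns. This is a contradiction. Splitting gives all larger $m$. $\square$

## 7 Examples

**Example 7.1 (Symmetric molecules)** If $\gamma(T)>g_s$, Theorem 3.1(i) gives a complete system that is permuted by every relabelling that preserves $T$. For $s=3$ the constant $4$ is optimal for this statement too. The lazy random walk on a cycle of $m\ge4$ boxes has $\gamma=4\cos^2(\pi/m)$. The rotation of the cycle acts on $I_T$ with order $m$, so it cannot permute a basis of three functions.

**Example 7.2 (The data of [16])** For n-butane, $\lambda_3=0.9877$ and $\lambda_4=0.5234$. Thus $\gamma\approx39$, well inside the range of Theorem 3.1(i). For VX-478 at 500K and $s=4$, the reported values give $\gamma\approx1.31$ and $\vartheta\le0.0856$. Theorem 6.1(i) requires $\vartheta<1/24$, so these data verify neither of our sufficient conditions.

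## 8 Conclusion

Asking for continuity turns the two tests for the number of clusters into quantitative statements about reversible chains with $s\ge3$.

- A gap ratio above $4+\sqrt{10}$ permits a continuous choice for every number of clusters and boxes. No threshold below $4$ works for all numbers of boxes, and $4$ is exact for three clusters. We have not determined the exact threshold for $s\ge4$.
- For the indicator, the threshold lies between $1/(8(s-1))$ and $4/s$.
- No requirement on the gap ratio allows the unique indecomposable solution to be extended continuously for all numbers of boxes.

The rule of Theorem 3.1(i) is an existence result. We claim neither an efficient algorithm nor a modulus of continuity for it.
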